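# Trading features for Lipschitz constant in mean field optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods for mean field control let the feedback see the population through $m$ linear features, and their analysis bounds its Lipschitz constant by $K$. We estimate the resulting loss for continuous-time problems on the $d$-dimensional torus with additive control, unit Brownian noise, no common noise and Lipschitz data. The loss is measured against a Lipschitz feedback that sees the whole distribution, in the worst case over such feedbacks, problems and initial distributions. Its exact order is $m^{-3/d}$ when $K$ lies between a constant and $m^{2/d}$, and $(m\log K)^{-3/d}$ once $K$ exceeds a fixed power of $2m$. Between these ranges our bounds differ by a factor of order at most $(\log 2m)^{3/d}$. The lower bound holds for all continuous features and all architectures.

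## 1 Introduction

An optimal feedback in mean field control depends on time, on the state of a particle and on the distribution of the population [5]. For one fixed initial distribution the last argument can be absorbed into the time variable, as in [6]. It is needed when a single feedback has to serve many initial distributions. In computations it is then replaced by finitely many integrals $\mu(g_1),\dots,\mu(g_m)$, called features.

Soner, Teichmann and Yan [19] analyze a learning algorithm of this type. Their hypothesis class $\mathcal N_K$ consists of networks that are bounded by $K$, are $K$-Lipschitz in the state and the distribution, and read $m(K)$ features. They prove a global universal approximation theorem and convergence as $K\to\infty$, and they report that trained feedbacks remain accurate for new initial distributions. Their results are qualitative, and the growth of $m(K)$ is left unspecified. We ask how well *any* class with $m$ features and Lipschitz constant $K$ can perform, uniformly in the initial distribution.

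*Existing approximation results.* Universal approximation by cylindrical networks is proved in [15] and, globally, in [19]. Population-dependent feedbacks are computed in [8, 16]. Quantitative approximation through finite-dimensional embeddings of the measure is studied in [13], and Delarue and Martini [9] obtain polynomial rates for Fourier truncations of smooth convex problems. These are upper bounds in which the features serve to describe the measure. Closer to our use of the dynamics, Geshkovski, Rigollet and Ruiz-Balet [11] separate finitely many measures through their means and steer them to given targets. Their vector field need not stay near a prescribed one, whereas a running cost imposes this on ours. We know of no earlier sharp rate, or lower bound in $m$ and $K$, for the closed-loop problem.

*Related techniques.* Our proofs adapt several known ideas. Entropy bounds in terms of dimension and Lipschitz constant are familiar from stable and Lipschitz widths [7, 14]. Packing many digits into one real number underlies bit extraction in networks [2, 21], and using the state as a memory goes back to Witsenhausen [20]. We also use differential equations that compute in phases [4], the shifted grids of Kolmogorov's superposition theorem [12], the multiscale bit allocation of Birman and Solomyak [3], and the integer code of Elias [10].

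*Contributions of this paper.* We work in continuous time on the torus, which is one of the state spaces of [19], with additive control, unit Brownian noise and Lipschitz data. In this setting we:

- construct one control problem for which every feedback with $m$ features and Lipschitz constant $K$ loses at least $c\,[m\log(2+Km^{-2/d})]^{-3/d}$ for some initial distribution;
- show that the lowest Fourier modes reproduce any Lipschitz feedback in closed loop with error $Cm^{-3/d}$ and bounded $K$, so that raising $K$ up to $m^{2/d}$ cannot improve the worst-case rate;
- show that for $K\ge(2m)^q$, with $q$ a constant, $m$ high Fourier modes give the error $C(m\log K)^{-3/d}$, which again matches the lower bound.

The last rate cannot come from a better description of the measure. Indeed, the best uniform approximation rate for Lipschitz feedbacks is $m^{-1/d}$, however large $K$ is (Remark 3.1). Instead, the feedback writes a binary description of the population into the modes that it observes, with about $\log K$ digits in each.

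*Organization of the paper.* Section 2 states the problem and the main results. Section 3 proves the lower bound. Sections 4 and 5 prove the two upper bounds, and Section 6 concludes.

### 1.1 Notations

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$ and Lebesgue measure $\lambda$. Let $\mathcal P$ be the set of probability measures on $\mathbb T^d$, and $e_1$ the first coordinate vector. For a signed measure $\pi$, we write $\pi(f)=\int f\,d\pi$ and denote its total variation norm by $\|\pi\|_1$. If $\pi(1)=0$, we set
$$\|\pi\|_*:=\sup\{\pi(f):\operatorname{Lip}f\le1\},$$
so that $\mathcal W_1(\mu,\nu)=\|\mu-\nu\|_*$. The semigroup of standard Brownian motion is $P_t$. We fix $L\ge1$. Positive constants $c,C$ depend only on $d$ and $L$ and may change from line to line.

## 2 Control problem and hypothesis class

### 2.1 Mean field optimal control problem

Let $\mathcal C_K$ be the set of Borel maps $\alpha:[0,1]\times\mathbb T^d\times\mathcal P\to\mathbb R^d$ with
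$$|\alpha|\le K,\qquad |\alpha(t,x,\mu)-\alpha(t,y,\nu)|\le K\big(|x-y|+\mathcal W_1(\mu,\nu)\big).$$
Given a drift $b\in\mathcal C_L$, a feedback $\beta\in\mathcal C_K$ and $\mu\in\mathcal P$, the equation
$$dX_t=(b+\beta)(t,X_t,\mu^\beta_t)\,dt+dW_t,\qquad \mu_t^\beta=\mathcal L(X_t),\quad \mu_0^\beta=\mu,\tag{2.1}$$
has a unique solution [5]. Its cost is
$$J(\mu,\beta):=\mathbb E\Big[\int_0^1\ell\big(t,X_t,\mu^\beta_t,\beta(t,X_t,\mu^\beta_t)\big)\,dt+G(X_1,\mu^\beta_1)\Big].$$

**Assumption 2.1 (Standing assumption).** The drift $b$ is in $\mathcal C_L$, and $G$ is $L$-Lipschitz in $(x,\mu)$. The running cost $\ell$ is Borel, is bounded at $a=0$, and satisfies
$$|\ell(t,x,\mu,a)-\ell(t,y,\nu,a')|\le L(1+|a|+|a'|)\big(|x-y|+\mathcal W_1(\mu,\nu)+|a-a'|\big).$$

### 2.2 Hypothesis class

Let $\mathcal N(m,K)$ be the set of all $\beta\in\mathcal C_K$ of the form
$$\beta(t,x,\mu)=\psi(t,x,\mathcal G(\mu)),\qquad \mathcal G(\mu):=(\mu(g_1),\dots,\mu(g_m)),$$
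with continuous functions $g_1,\dots,g_m$. Both $\psi$ and the features are otherwise arbitrary, so they may be learned. This is the continuous-time form of the conditions in [19, Section 3.1 and Assumption 6.1], without any restriction on the architecture. The worst-case loss is
$$\mathcal E(m,K):=\sup_{(b,\ell,G)}\ \sup_{\alpha\in\mathcal C_L}\ \inf_{\beta\in\mathcal N(m,K)}\ \sup_{\mu\in\mathcal P}\ \big[J(\mu,\beta)-J(\mu,\alpha)\big],$$
where $(b,\ell,G)$ ranges over the data satisfying Assumption 2.1. We also use the closed-loop deviation
$$\mathfrak d(\beta,\alpha):=\sup_{\mu\in\mathcal P}\int_0^1\big\|\beta(t,\cdot,\mu_t^\beta)-\alpha(t,\cdot,\mu_t^\beta)\big\|_\infty\,dt .$$

### 2.3 Main results

**Theorem 2.1 (Lower bound).** *There are $c=c(d)>0$ and a time-independent $\alpha^\star\in\mathcal C_1$ with the following property. For the problem*
$$b=0,\qquad G=0,\qquad \ell(t,x,\mu,a)=|a-\alpha^\star(x,\mu)|,$$
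*whose optimal value is zero, and for all $m\ge1$, $K\ge1$ and $\beta\in\mathcal N(m,K)$,*
$$\sup_{\mu\in\mathcal P}J(\mu,\beta)\ge c\,\big[m\log(2+Km^{-2/d})\big]^{-3/d}.$$

**Theorem 2.2 (Upper bounds).** *There are $C,q\ge1$, depending only on $d$ and $L$, such that the following hold for all $b,\alpha\in\mathcal C_L$ and $m\ge1$.*

*(i) If $K\ge C$, some $\beta\in\mathcal N(m,K)$ satisfies $|\beta|\le C$ and $\mathfrak d(\beta,\alpha)\le Cm^{-3/d}$.*

*(ii) If $K\ge(2m)^q$, some $\beta\in\mathcal N(m,K)$ satisfies $|\beta|\le C$ and $\mathfrak d(\beta,\alpha)\le C(m\log K)^{-3/d}$.*

*In both cases the features are Fourier modes that do not depend on $\alpha$ or $b$.*

**Corollary 2.1 (Sharp rates).** *With $C,q$ as above, and up to factors depending only on $d$ and $L$,*
$$\mathcal E(m,K)\asymp\begin{cases}m^{-3/d},& C\le K\le m^{2/d},\\[2pt] (m\log K)^{-3/d},& K\ge(2m)^q.\end{cases}$$
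*For $C\le K\le(2m)^q$, the loss lies between constant multiples of $(m\log 2m)^{-3/d}$ and $m^{-3/d}$.*

*Proof.* The lower bounds follow from Theorem 2.1. For the upper bounds, solve (2.1) for $\alpha$ and $\beta$ with the same initial variable and noise, and let $f(t):=\mathbb E|X^\beta_t-X_t^\alpha|$. Since $\mathcal W_1(\mu_t^\beta,\mu_t^\alpha)\le f(t)$, we have $f(t)\le\mathfrak d(\beta,\alpha)+4L\int_0^tf$. Hence $f\le e^{4L}\mathfrak d(\beta,\alpha)$. Both feedbacks are bounded by a constant, so Assumption 2.1 gives $|J(\mu,\beta)-J(\mu,\alpha)|\le C\,\mathfrak d(\beta,\alpha)$. Now apply Theorem 2.2. ∎

## 3 Lower bound

Oscillations of the initial density at scale $r$ survive for a time of order $r^2$. We let them determine an optimal action of size $r$. A feedback that cannot identify them therefore loses about $r^3$.

### 3.1 The control problem

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$, $|\varphi|\le1/4$ and $|\nabla\varphi|\le1$, and set $\kappa:=\int\varphi^2$. For an integer $n\ge2$, let $r:=1/n$ and $N:=n^d$. For $\theta\in[-2,2]^N$, indexed by $i\in\{0,\dots,n-1\}^d$, set
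$$u^\theta(x):=\sum_i\theta_i\,\varphi(nx-i),\qquad \mu^\theta:=(1+u^\theta)\lambda .$$
Then $\mu^\theta\in\mathcal P$ and $\mu^\theta\ge\lambda/2$. All these measures give the same mass to each cube of the grid, so
$$\mathcal W_1(\mu^\theta,\mu^{\theta'})\le\sqrt d\,r\,|\theta-\theta'|_\infty.\tag{3.1}$$

Let $\Omega_n\subset\{\pm1\}^N$ be a maximal set whose elements differ pairwise in at least $N/4$ coordinates. Maximality and Hoeffding's inequality give $|\Omega_n|\ge e^{N/8}$. For distinct $\omega,\omega'\in\Omega_n$ we have $\int u^\omega(u^\omega-u^{\omega'})\,d\lambda\ge\kappa/2$. Since $ru^\omega$ is $1$-Lipschitz and $|u^\omega|\le1/4$,
$$\mathcal W_1(\mu^\omega,\lambda)\ge\kappa r,\qquad \mathcal W_1(\mu^\omega,\mu^{\omega'})\ge\kappa r/2,\qquad \int|u^\omega-u^{\omega'}|\,d\lambda\ge\kappa.\tag{3.2}$$

Call $n$ *admissible* if it is a positive power of $\lceil2\sqrt d/\kappa\rceil$. If $n<n'$ are admissible, $\omega\in\Omega_n$ and $\omega'\in\Omega_{n'}$, then (3.1) and (3.2) give
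$$\mathcal W_1(\mu^\omega,\mu^{\omega'})\ge\kappa r-\sqrt d/n'\ge\kappa r/2 .$$
Thus the open balls of radius $\kappa/(4n)$ around the measures $\mu^\omega$, with $n$ admissible and $\omega\in\Omega_n$, are pairwise disjoint. Define
$$\alpha^\star(x,\mu):=\sum_{n\text{ admissible}}\ \sum_{\omega\in\Omega_n}\min\Big\{\frac{\kappa}{8n},\Big(\frac{\kappa}{4n}-\mathcal W_1(\mu,\mu^\omega)\Big)_+\Big\}\,u^\omega(x)\,e_1 .$$
At each $\mu$ at most one term is nonzero. Each term is bounded by $1$, is $1$-Lipschitz in $x$ and is $\frac14$-Lipschitz in $\mu$. Hence $\alpha^\star\in\mathcal C_1$.

**Remark 3.1 (Uniform approximation).** Given $m$ features, take the least $n$ with $N\ge2m$. A vertex $\theta$ of the polytope $\{\theta\in[-1,1]^N:\mathcal G(\mu^\theta)=\mathcal G(\lambda)\}$ has at least $N-m$ coordinates equal to $\pm1$. Testing with $ru^\theta$ gives $\mathcal W_1(\mu^\theta,\lambda)\ge\kappa r/2$. So no function of $m$ features approximates $\mu\mapsto\min\{1,\mathcal W_1(\mu,\lambda)\}$ uniformly within $cm^{-1/d}$, whatever its Lipschitz constant. The feedback of Section 4.2 attains the uniform rate $m^{-1/d}$.

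### 3.2 Two counting lemmas

The first lemma limits what a feedback can signal to itself by perturbing the population.

**Lemma 3.1.** *Let $\beta\in\mathcal N(m,K)$ have feature map $\mathcal G$. Fix $t\in[0,1]$, $y\in\mathbb R^m$ and $R,\epsilon>0$, and set*
$$\mathcal D_y:=\{\mu\in\mathcal P:\ \mathcal W_1(\mu,\nu)\le R\ \text{ for some }\nu\in\mathcal P\text{ with }\mathcal G(\nu)=y\}.$$
*The fields $\beta(t,\cdot,\mu)$, $\mu\in\mathcal D_y$, can be covered by at most $(1+16KR/\epsilon)^m$ sets of diameter at most $\epsilon$ in the uniform norm.*

*Proof.* Write $\beta(\mu)$ for $\beta(t,\cdot,\mu)$. The set $\mathcal D_y$ is compact and convex, and we may assume it is nonempty. Take $\mu,\mu'\in\mathcal D_y$, with corresponding $\nu,\nu'$, and $s\in[0,1]$. The measures $(1-s)\mu+s\nu$ and $(1-s)\mu+s\nu'$ have the same features. They lie within $sR$ of $\mu$ and of $(1-s)\mu+s\mu'$, respectively. Therefore
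$$\|\beta((1-s)\mu+s\mu')-\beta(\mu)\|_\infty\le2sKR.\tag{3.3}$$

The set $\mathcal B:=\mathcal G(\mathcal D_y)-\mathcal G(\mathcal D_y)$ is the unit ball of a norm on its span. Suppose that $\mu_1,\mu_2\in\mathcal D_y$ and $\mathcal G(\mu_1)-\mathcal G(\mu_2)\in s\mathcal B$ for some $s>0$. Then there are $\mu_1',\mu_2'\in\mathcal D_y$ such that $(\mu_1+s\mu_1')/(1+s)$ and $(\mu_2+s\mu_2')/(1+s)$ have the same features. By (3.3), $\|\beta(\mu_1)-\beta(\mu_2)\|_\infty\le4sKR$.

Finally, $\mathcal G(\mathcal D_y)$ lies in a translate of $\mathcal B$, which is covered by $(1+4/s)^m$ translates of $\frac s2\mathcal B$. Take $s=\epsilon/(4KR)$. ∎

The second lemma limits what the features reveal without such perturbations. Its volume estimate is a special case of an inequality of Rogers and Shephard [17].

**Lemma 3.2.** *Let $1\le m\le N$ and $0<\delta\le1$. Let $\omega$ be uniform on a set $\Omega\subset\{\pm1\}^N$, and let $\xi$ be independent of $\omega$ and uniform on $[-1,1]^N$. Let $Y:\mathbb R^N\to\mathbb R^m$ be affine, and let $(A_\omega)_{\omega\in\Omega}$ be Borel subsets of $\mathbb R^m$ such that no point lies in more than $\Lambda$ of them. Then*
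$$\mathbb P\big(Y(\omega+\delta\xi)\in A_\omega\big)\le\frac{\Lambda}{|\Omega|}\Big(\frac{2eN}{\delta m}\Big)^m .$$

*Proof.* Identifying the range of $Y$ with $\mathbb R^{m'}$, we may assume that $Y(\theta)=M\theta$ with $M$ of rank $m'\le m$. The case $m'=0$ is immediate. Otherwise let $M_I$ be an $m'\times m'$ submatrix for which $V:=|\det M_I|$ is largest.

Conditioning on the coordinates of $\xi$ outside $I$ shows that, given $\omega$, the density of $M(\omega+\delta\xi)$ is at most $(2\delta)^{-m'}/V$. This variable lies in the zonotope $M[-2,2]^N$, whose volume is $4^{m'}\sum_{|I'|=m'}|\det M_{I'}|\le4^{m'}\binom N{m'}V$ by [18]. Summing over $\omega$, the probability is at most $\Lambda|\Omega|^{-1}(2/\delta)^{m'}\binom N{m'}$. We conclude with $\binom N{m'}\le(eN/m)^m$. ∎

### 3.3 Proof of Theorem 2.1

Set $\delta:=\kappa/(32\sqrt d)$ and $c_1:=\kappa^2\delta^2/400$. Let $n$ be admissible with $N\ge m$ and $r^2\le c_1/2$. Suppose that $\beta\in\mathcal N(m,K)$ satisfies
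$$\sup_\mu J(\mu,\beta)\le c_1r^3.\tag{3.4}$$
We show that this forces an upper bound on $N$.

*Step 1. (The initial layer).* Take $\omega\in\Omega_n$ and $\xi\in[-1,1]^N$, and set $\theta:=\omega+\delta\xi$ and $t_0:=\delta^2r^2$. Let $\mu_t$ be the flow controlled by $\beta$ from $\mu^\theta$, and write $\beta_t:=\beta(t,\cdot,\mu_t)$. By (3.1), (3.4) and $|\alpha^\star|\le1$, for $t\le t_0$,
$$\mathcal W_1(\mu_t,\mu^\omega)\le\sqrt d\,r\delta+\sqrt{dt_0}+t_0+c_1r^3\le\kappa r/8 .$$
Hence $\alpha^\star(\cdot,\mu_t)=h^\omega:=\frac{\kappa r}8u^\omega e_1$ on $[0,t_0]$. It follows that $\int_0^{t_0}\mu_t(|\beta_t|)\,dt\le rt_0+c_1r^3\le r^3$. Comparing $X_t$ with $X_0+W_t$ gives
$$\mathcal W_1(\mu_t,P_t\mu^\theta)\le r^3,\qquad t\le t_0.\tag{3.5}$$
Itô's formula gives $\mu_t(f)-\mu^\theta(P_tf)=\int_0^t\mu_s(\beta_s\cdot\nabla P_{t-s}f)\,ds$. Since $|\nabla P_sf|\le s^{-1/2}\|f\|_\infty$, we also have
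$$\int_0^{t_0}\|\mu_t-P_t\mu^\theta\|_1\,dt\le2\sqrt{t_0}\,r^3\le2r^4.\tag{3.6}$$

*Step 2. (The action identifies $\omega$).* For vector fields, define the pseudometric
$$\mathsf d(f,g):=\int\min\{|f-g|,r\}\,d\lambda,$$
and set $\epsilon:=\kappa^2r/24$. By (3.2), $\mathsf d(h^\omega,h^{\omega'})\ge3\epsilon$ for $\omega\ne\omega'$. Since $P_t\mu^\theta\ge\lambda/2$,
$$\tfrac12\,\mathsf d(\beta_t,h^\omega)\le\mu_t(|\beta_t-h^\omega|)+r\|\mu_t-P_t\mu^\theta\|_1 .$$
So (3.4) and (3.6) yield
$$\int_0^{t_0}\mathsf d(\beta_t,h^\omega)\,dt\le2c_1r^3+4r^5\le\epsilon t_0/4 .$$
Now let $(\omega,\xi)$ be random as in Lemma 3.2, with $\Omega=\Omega_n$. By Fubini's theorem and Markov's inequality, there is $t\le t_0$ with
$$\mathbb P\big(\mathsf d(\beta_t,h^\omega)<\epsilon\big)\ge1/2.\tag{3.7}$$

*Step 3. (Counting).* Fix this $t$, and let $\mathcal D_y$ be as in Lemma 3.1 with $R=r^3$. Set
$$A_\omega:=\{y:\ \mathsf d(\beta(t,\cdot,\mu),h^\omega)<\epsilon\ \text{ for some }\mu\in\mathcal D_y\}.$$
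This set is a continuous image of a $\sigma$-compact subset of $\mathcal P\times\mathcal P$, hence Borel. A set of fields of uniform diameter at most $\epsilon$ comes within $\mathsf d$-distance less than $\epsilon$ of at most one $h^\omega$. By Lemma 3.1, each $y$ therefore lies in at most $(1+CKr^2)^m$ of the sets $A_\omega$.

The map $Y(\theta):=\mathcal G(P_t\mu^\theta)$ is affine. By (3.5), the event in (3.7) implies $Y(\theta)\in A_\omega$. Lemma 3.2 now gives
$$\frac12\le e^{-N/8}\Big[C(1+Kr^2)\frac Nm\Big]^m .$$
We take logarithms and use $r^2\le m^{-2/d}$ and $\log(N/m)\le N/(16m)+C$. This yields
$$N\le C_2\,m\log(2+Km^{-2/d})\tag{3.8}$$
with $C_2=C_2(d)$.

Choose the least admissible $n$ that satisfies $N\ge m$ and $r^2\le c_1/2$ and violates (3.8). Then (3.4) fails. Admissible integers form a geometric sequence, so $N\le Cm\log(2+Km^{-2/d})$. Since $r^3=N^{-3/d}$, the theorem follows. ∎

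## 4 Approximation by low Fourier modes

### 4.1 Regularity of controlled flows

Fix a smooth radial function $\phi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. For $j\ge0$ let $\Pi_j$ be the Fourier multiplier $\phi(2^{-j}\xi)$, $\xi\in\mathbb Z^d$, and for $j\ge1$ let $\Delta_j:=\Pi_j-\Pi_{j-1}$. These operators are convolutions with even kernels $k_j$ satisfying
$$\int|k_j|\le C,\qquad\int|x||k_j|\le C2^{-j},\qquad\int|\nabla k_j|\le C2^j .$$
We use the standard estimates
$$\|\nabla\Delta_j\pi\|_1\le C2^j\|\Delta_j\pi\|_1,\qquad\|P_t\Delta_j\pi\|_1\le Ce^{-c4^jt}\|\Delta_j\pi\|_1.\tag{4.1}$$
See [1, Lemmas 2.1 and 2.4]; the proofs transfer to the torus by periodizing the kernels.

The kernel bounds give $\|f-\Pi_jf\|_\infty\le C2^{-j}\operatorname{Lip}f$. Moreover, $\Delta_j\pi$ annihilates constants and the range of $\Pi_{j-2}$. Consequently,
$$\|\pi-\Pi_i\pi\|_*\le C\sum_{j>i}2^{-j}\|\Delta_j\pi\|_1,\tag{4.2}$$
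where $\Pi_0\pi=0$ if $\pi(1)=0$. Writing out the convolution also gives, for Lipschitz $h$,
$$\|\Delta_j(h\pi)\|_1\le\|h\|_\infty\|\Delta_j\pi\|_1+C2^{-j}\operatorname{Lip}(h)\,\|\pi\|_1.\tag{4.3}$$

**Lemma 4.1.** *Let $\mu_t$ be the marginal laws of a solution of $dX_t=(u+w)(t,X_t)\,dt+dW_t$. Suppose that $u$ is bounded by $(1+\sqrt d)L$ and Lipschitz in $x$ with the same constant, and that $|w|\le\delta\le2$. Then $\mathcal W_1(\mu_t,\mu_s)\le C|t-s|^{1/2}$. Moreover, for $0<t\le1$, $j\ge1$, integers $n\ne0$ and Lipschitz $h$,*
$$\|\Delta_j\mu_t\|_1\le a_j(t):=C\min\big\{1,\ e^{-c4^jt}+4^{-j}t^{-1/2}+2^{-j}\delta\big\},\tag{4.4}$$
$$|\mu_t(h\,e^{2\pi\mathrm inx_1})|\le C(\|h\|_\infty+\operatorname{Lip}h)\,|n|^{-1}t^{-1/2}.\tag{4.5}$$

*Proof.* The first claim holds because the drift is bounded. Duhamel's formula and (4.1) give
$$\|\Delta_j\mu_t\|_1\le Ce^{-c4^jt}+C\int_0^t2^je^{-c4^j(t-s)}\big\|\Delta_j\big((u_s+w_s)\mu_s\big)\big\|_1\,ds.\tag{4.6}$$
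Using only the boundedness of the drift, we obtain $\|\Delta_j\mu_t\|_1\le C2^{-j}t^{-1/2}$. By (4.3),
$$\|\Delta_j(h\mu_t)\|_1\le C(\|h\|_\infty+\operatorname{Lip}h)\,2^{-j}t^{-1/2}.\tag{4.7}$$
Summing over $2^j\ge|n|$ proves (4.5).

Next insert (4.7) with $h=u_s$, and the bound $\|\Delta_j(w_s\mu_s)\|_1\le C\delta$, into (4.6). Splitting the integral at $t/2$ shows that
$$\int_0^te^{-c4^j(t-s)}s^{-1/2}\,ds\le C4^{-j}t^{-1/2}.$$
Together with the trivial bound $\|\Delta_j\mu_t\|_1\le C$, this proves (4.4). ∎

We fix the constants in (4.4), with $C\ge1$. Then $a_j$ is non-increasing, and
$$4^{-j}\le a_j\le C,\qquad\int_0^1a_j(t)\,dt\le C(4^{-j}+2^{-j}\delta).\tag{4.8}$$

### 4.2 Proof of Theorem 2.2 (i)

Extend each component of $\alpha$ to signed measures $\pi$ of mass one by the formula
$$\inf_{\nu\in\mathcal P}\big\{\alpha_i(t,x,\nu)+L\|\pi-\nu\|_*\big\},$$
truncated to $[-L,L]$. The components of this extension $\tilde\alpha$ are $L$-Lipschitz in $x$ and in $\pi$.

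Let $j_*\ge0$ be the largest integer with $(2^{j_*+1}-1)^d\le m$, and set $\beta(t,x,\mu):=\tilde\alpha(t,x,\Pi_{j_*}\mu)$. This feedback depends on at most $m$ real Fourier modes. Since $\|\Pi_{j_*}\pi\|_*\le C\|\pi\|_*$, it belongs to $\mathcal N(m,C)$. Also,
$$\|\beta(t,\cdot,\mu)-\alpha(t,\cdot,\mu)\|_\infty\le C\|\mu-\Pi_{j_*}\mu\|_* .$$
Apply (4.2), Lemma 4.1 with $\delta=0$, and (4.8) to obtain
$$\mathfrak d(\beta,\alpha)\le C\sum_{j>j_*}8^{-j}\le Cm^{-3/d}.\qquad∎$$

## 5 High Fourier modes as memory

**Proposition 5.1.** *There is $C_1=C_1(d,L)\ge1$ such that, for all $b,\alpha\in\mathcal C_L$ and integers $m,B\ge1$, some $\beta\in\mathcal N\big(m,(m2^B)^{C_1}\big)$ satisfies $|\beta|\le L+2$ and*
$$\mathfrak d(\beta,\alpha)\le C(mB)^{-3/d}.$$
*Its features are Fourier modes that depend only on $m,B,d,L$.*

Theorem 2.2 (ii) follows with $q:=2C_1$ and $B:=\lfloor q^{-1}\log_2K\rfloor$. Indeed, $K\ge(2m)^q$ implies that $B\ge1$, $B\ge c\log K$ and $(m2^B)^{C_1}\le K$.

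The proof of the proposition occupies the rest of this section and has three parts.

- We describe $\mu_t$, with time-integrated error $Cr^3$, by the answers to $Cr^{-d}$ adaptive questions about signs of linear functionals.
- Noise keeps high Fourier modes close to zero, so a very small oscillating drift controls them. We use it to write $B$ answers into each of $m$ modes.
- A continuous feedback cannot resolve a question whose answer is nearly a tie. We repeat the procedure rapidly with shifted thresholds, so that every distribution meets ties only rarely.

### 5.1 Describing a distribution by questions

Let $r=2^{-j_*}$ with $j_*\ge1$. Let $a_j$ be as in (4.4) with $\delta=2r^3$, and set
$$\mathcal R_t:=\{\nu\in\mathcal P:\ \|\Delta_j\nu\|_1\le a_j(t)\ \text{ for all }j\ge1\}.$$
For a string $v\in\{\pm1\}^D$, let $v|i$ denote its first $i$ entries.

**Lemma 5.1.** *There are a constant $C_*\ge1$, an integer $S\le Cr^{-d-3}$, a number $\gamma=cr^{2d+7}\le r^2$, and a non-increasing function $\varepsilon$ with $\int_0^1\varepsilon\le Cr^3$, such that the following holds for every integer $D\ge C_*r^{-d}$.*

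*For each $t\in(0,1]$ and $s\in\{0,\dots,S-1\}$, there are functions $F_v$, indexed by the strings of length less than $D$, and measures $\nu^v\in\mathcal P$, indexed by the strings of length $D$. They satisfy $|F_v|\le1$ and $\operatorname{Lip}F_v\le1/r$. For each $\nu\in\mathcal R_t$ and all but at most $r^3S$ values of $s$, some $v\in\{\pm1\}^D$ satisfies*
$$v_i\,\nu(F_{v|i-1})\ge2\gamma\quad(1\le i\le D),\qquad \mathcal W_1(\nu,\nu^v)\le\varepsilon(t).\tag{5.1}$$

*Proof.* *Step 1. (Coordinates).* For $1\le j\le j_*$, divide the torus into $N_j=(n_12^j)^d$ congruent cubes $Q$, and set $f_Q:=\Delta_j\mathbf 1_Q$. Then $|f_Q|\le C$ and $\operatorname{Lip}f_Q\le C/r$. By Poincaré's inequality and (4.1), replacing $\Delta_j\pi$ by its averages on the cubes changes it by at most $Cn_1^{-1}\|\Delta_j\pi\|_1$ in $L^1$. So for a sufficiently large integer $n_1=n_1(d)$,
$$\tfrac12\|\Delta_j\pi\|_1\le\sum_Q|\pi(f_Q)|\le\|\Delta_j\pi\|_1.\tag{5.2}$$

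*Step 2. (Rounding).* Set
$$S:=r^{-3}\sum_{j\le j_*}N_j,\qquad h_j:=\frac{16^{j-j_*}a_j(t)}{N_j},\qquad n_Q(\nu):=\Big\lfloor\frac{\nu(f_Q)}{h_j}+\frac sS\Big\rfloor .$$
By (4.8), $cr^{d+4}\le h_j\le C$. If two measures in $\mathcal R_t$ have the same integers $n_Q$ at all levels $j\le j_*$, then (5.2) and (4.2) bound their $\mathcal W_1$-distance by
$$\varepsilon(t):=C\sum_{j\ge1}2^{-j}\min\{1,16^{j-j_*}\}\,a_j(t).$$
This function is non-increasing, and (4.8) gives $\int_0^1\varepsilon\le Cr^3$.

*Step 3. (Questions).* We determine the integers $n_Q$ one after another by questions of the form "is $n_Q\ge n$?". We first ask for the sign, then double the threshold until it is passed, and finally bisect. This takes at most $3+2\log_2(1+|n_Q|)$ questions, all with $|n|\le2|n_Q|+1$.

For $\nu\in\mathcal R_t$, (5.2) gives $\sum_Q|n_Q|\le N_j(16^{j_*-j}+1)$ at level $j$. By concavity of the logarithm, the total number of questions is at most
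$$C\sum_{j\le j_*}N_j(j_*-j+1)\le C_*r^{-d}.$$
Record "yes" as $+1$ and "no" as $-1$, and pad the record with $+1$ up to length $D$.

Suppose that the answers $v$ occur for some $\nu\in\mathcal R_t$ and are followed by the question $(j,Q,n)$. Then we set
$$F_v:=C_3^{-1}\big(f_Q-h_j(n-s/S)\big).$$
Since $h_j|n|\le C$, a large constant $C_3$ ensures the stated bounds on $F_v$. The answer is "yes" exactly when $\nu(F_v)\ge0$. For all other strings set $F_v:=1$. Let $\nu^v$ be any measure in $\mathcal R_t$ with complete record $v$, or $\lambda$ if there is none.

*Step 4. (Margins).* Fix $\nu\in\mathcal R_t$. For each $(j,Q)$, at most one value of $s$ puts $\nu(f_Q)/h_j+s/S$ at distance less than $1/(2S)$ from $\mathbb Z$. This excludes at most $r^3S$ values in total. For any other $s$, each question asked has $|\nu(F_v)|\ge h_j/(2SC_3)\ge cr^{2d+7}$. Together with Step 2, this proves (5.1). ∎

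### 5.2 The feedback

Set $D:=mB$, and let $r=2^{-j_*}$ with $j_*\ge1$ the largest integer such that $C_*r^{-d}\le D$. If there is no such integer, then $mB\le C$ and $\beta=0$ proves the proposition. Otherwise,
$$r^3\le C(mB)^{-3/d},\qquad 1/r\le m2^B .$$
For a large integer $k$, chosen in Step 2 of Section 5.3, define
$$\rho:=2^{-B},\qquad A:=\frac{r^3}m,\qquad Z:=k^{-5/2},\qquad T_1:=\frac{32}{\gamma\rho},\qquad T_2:=\frac{(D+1)T_1}{r^3}.$$
The features are the rescaled modes
$$\zeta_l(\mu):=\frac1Z\int\frac{\cos(2\pi klx_1)}{2\pi kl}\,\mu(dx),\qquad l=1,\dots,m.$$
Each of them is $Z^{-1}$-Lipschitz for $\mathcal W_1$. The feedback has the form
$$\beta(t,x,\mu)=\beta^0(t,x,\zeta(\mu))-2A\sum_{l=1}^mU_l(t,x,\zeta(\mu))\,\sin(2\pi klx_1)\,e_1.\tag{5.3}$$

On $[0,r^3)$ we set $\beta^0=0$ and $U=0$. After that, we measure durations with the fast clock $\sigma:=At/Z$. Divide $[r^3,1]$ into *blocks*, the last of which may be truncated. Each block consists of $S$ *cycles* of length $T_2$. Cycle $s$ of the block that starts at time $t_b$ uses the functions $F_v$ and measures $\nu^v$ that Lemma 5.1 attaches to $(t_b,s)$.

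A string $v$ of length at most $D$ is stored as the point $\zeta^v\in(-1,1)^m$ with
$$\zeta^v_l:=\sum_{p=1}^Bv_{(l-1)B+p}\,2^{-p},$$
where missing entries count as zero. Set $\chi(u):=\min\{1,(2-2u)_+\}$. Each cycle consists of the following phases.

- *Reset*, of length $T_1$. Here $\beta^0=0$ and $U_l=-\max\{-1,\min\{1,\zeta_l\}\}$ for all $l$.

- *Writing* phases $i=1,\dots,D$, each of length $T_1$. Write $i=(l-1)B+p$ with $1\le p\le B$. Here $\beta^0=0$, $U_{l'}=0$ for $l'\ne l$, and, with an empty maximum read as zero,
$$U_l=\sum_{v\in\{\pm1\}^{i-1}}\chi\Big(\rho^{-1}\max_{l'<l}|\zeta_{l'}-\zeta^v_{l'}|\Big)\,\big(2^{-p}-|\zeta_l-\zeta_l^v|\big)_+\,F_v(x).$$

- *Holding*, for the rest of the cycle. Here $U=0$ and
$$\beta^0=\sum_{v\in\{\pm1\}^D}\chi\big(\rho^{-1}|\zeta-\zeta^v|_\infty\big)\,\alpha(t,x,\nu^v).$$

Distinct strings of $p$ signs give sums $\sum_{p'\le p}\pm2^{-p'}$ that differ by at least $2^{1-p}$. So at each $\zeta$, at most one term is nonzero in either of the sums above. Consequently, $\beta^0$ is bounded by $L$ and is $L$-Lipschitz in $x$. Similarly, $|U_l|\le1$ and $U_l$ is $r^{-1}$-Lipschitz in $x$. All these functions are $C/\rho$-Lipschitz in $\zeta$ for the maximum norm. The oscillating term in (5.3) is bounded by $2Am=2r^3$. Therefore
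$$|\beta|\le L+2,\qquad\beta\in\mathcal N\big(m,\ C(mk+k^{5/2}/\rho)\big).\tag{5.4}$$

### 5.3 Proof of Proposition 5.1

Fix $\mu\in\mathcal P$, and write $\mu_t=\mu_t^\beta$ and $\zeta=\zeta(\mu_t)$. Lemma 4.1 applies with $u=b+\beta^0$ and $\delta=2r^3$, with constants independent of $k$. In particular, $\mu_t\in\mathcal R_t$ for all $t>0$.

*Step 1. (Equation for the features).* Itô's formula gives
$$Z\dot\zeta_l=-2\pi^2k^2l^2Z\zeta_l-\mu_t\big((b+\beta^0)_1\sin(2\pi klx_1)\big)+2A\sum_{l'}\mu_t\big(U_{l'}\sin(2\pi kl'x_1)\sin(2\pi klx_1)\big).$$
By the product formula for sines, the last term equals $A\mu_t(U_l)$ plus at most $2m$ terms $\pm A\mu_t(U_{l'}\cos(2\pi nx_1))$ with $n\ge k$. By (4.5) and $Am=r^3$, these terms and the second term on the right sum to at most $Ck^{-1}t^{-1/2}$ in absolute value. Thus, as long as $t\ge r^3$ and $|\zeta|_\infty\le3$,
$$\frac{d\zeta_l}{d\sigma}=\mu_t(U_l)+R_l,\qquad|R_l|\le\eta:=Cm^3r^{-5}k^{-1/2}.\tag{5.5}$$

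Up to time $r^3$, Lemma 4.1 applies with $\delta=0$. It gives $\|\Delta_j\mu_{r^3}\|_1\le C4^{-j}r^{-3}$. Summing over $2^j\ge k$, we find that
$$|\zeta(\mu_{r^3})|_\infty\le Cr^{-3}k^{-1/2}.$$

*Step 2. (Choice of $k$).* A block has length $\tau:=ST_2Z/A$ in the original time. We choose $k$ so large that
$$\eta T_2\le\rho/8,\qquad|\zeta(\mu_{r^3})|_\infty\le1,\qquad C\sqrt\tau\le\gamma r,\tag{5.6}$$
where $C\ge1$ is the Hölder constant of Lemma 4.1. The numbers $1/r$, $1/\rho$, $1/\gamma$, $1/A$, $S$ and $T_2$ do not depend on $k$, and each is at most a fixed power of $m2^B\ge2$. So (5.6) holds for all $\mu$ when $k$ is a sufficiently large fixed power of $m2^B$. Then (5.4) gives the required Lipschitz constant. Note that (5.6) implies $\eta\le\gamma\rho/16$ and $\tau\le r^3$.

*Step 3. (Reset).* Suppose that $|\zeta|_\infty\le2$ at the start of a cycle, as is the case for the first one. During the reset phase, (5.5) shows that $|\zeta_l|$ decreases at rate at least $\rho/16$ whenever $|\zeta_l|\ge\rho/8$. Since $T_1\ge32/\rho$, the phase ends with $|\zeta|_\infty\le\rho/8$.

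In the rest of the cycle, $U_l=0$ whenever $|\zeta_l|\ge1$, and so $|\zeta_l|\le1+\eta T_2\le2$. By continuity and induction, (5.5) holds throughout $[r^3,1]$, and every reset ends with $|\zeta|_\infty\le\rho/8$.

*Step 4. (Writing).* Consider a complete block starting at $t_b$. Call its cycle $s$ *good* if (5.1) holds for $\nu=\mu_{t_b}$ and some string $v$. At most a fraction $r^3$ of the cycles are not good. In a good cycle, (5.6) and $\operatorname{Lip}F_{v|i-1}\le1/r$ give
$$v_i\,\mu_t(F_{v|i-1})\ge\gamma\qquad\text{for all }i\text{ and all }t\text{ in the cycle}.\tag{5.7}$$

We claim that writing phase $i=(l-1)B+p$ ends with $|\zeta_l-\zeta_l^{v|i}|\le\rho/8$. Assume this for the earlier phases. After the reset, a coordinate moves by at most $\eta T_2\le\rho/8$ in total outside its own writing phases. Hence $|\zeta_{l'}-\zeta_{l'}^{v|i-1}|\le\rho/4$ throughout phase $i$ for every $l'<l$. The same bound holds for $l'=l$ at the start of the phase.

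Put $h:=2^{-p}\ge\rho$ and $y:=v_i(\zeta_l-\zeta_l^{v|i-1})$. While $|y|\le3h$, only the term of $v|i-1$ contributes to $U_l$, and its factor $\chi$ equals one. So
$$\frac{dy}{d\sigma}=v_i\,\mu_t(F_{v|i-1})\,(h-|y|)_++v_iR_l .$$
Initially $|y|\le\rho/4$. When $-h/2\le y\le h-\rho/8$, (5.7) shows that the derivative is at least $\gamma\rho/8-\eta\ge\gamma\rho/16$. Thus $y$ reaches $h-\rho/8$ within time $16/(\gamma\rho)\le T_1$, and does not return below this level. When $y\ge h$, the derivative is at most $\eta$, so $y\le h+\rho/8$ throughout. Since $\zeta_l^{v|i}=\zeta_l^{v|i-1}+v_ih$, the claim follows.

*Step 5. (Conclusion).* By Step 4, $|\zeta-\zeta^v|_\infty\le\rho/4$ during the holding phase of a good cycle. There $\beta(t,\cdot,\mu_t)=\alpha(t,\cdot,\nu^v)$, and (5.1) and (5.6) give
$$\|\beta(t,\cdot,\mu_t)-\alpha(t,\cdot,\mu_t)\|_\infty\le L\,\mathcal W_1(\nu^v,\mu_t)\le L\big(\varepsilon(t_b)+r^3\big).$$
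Since $\varepsilon$ is non-increasing and $t_b\ge\tau$,
$$\sum_b\tau\,\varepsilon(t_b)\le\sum_b\int_{t_b-\tau}^{t_b}\varepsilon\le Cr^3 .$$

Four sets of times remain: the initial interval, the truncated block, the reset and writing phases of complete blocks, and the cycles that are not good. Each has measure at most $r^3$, and on them $|\beta-\alpha|\le2L+2$. All estimates are uniform in $\mu$. Hence
$$\mathfrak d(\beta,\alpha)\le Cr^3\le C(mB)^{-3/d}.\qquad∎$$

## 6 Conclusions

In the setting of Section 2, no choice of features or architecture with the two budgets of [19] has a worst-case loss of smaller order than $(m\log K)^{-3/d}$. This order is attained once $K\ge(2m)^q$. In that range, doubling the number of features is equivalent, up to constants, to squaring the Lipschitz constant. For $C\le K\le m^{2/d}$, only the number of features affects the rate.

We have not located the transition within the window $m^{2/d}<K<(2m)^q$, where a factor of order at most $(\log2m)^{3/d}$ remains. Our results concern the mean field limit in continuous time, and they do not bound the size of a network that realizes $\psi$. The feedback of Section 5 switches rapidly and relies on very small variations of its features. It shows what the hypothesis class can express, and we do not claim that training would find it. The corresponding rates for a fixed time step, for finitely many particles, or with common noise are not addressed here.

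## References

[1] H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[2] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[3] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73, 1967.

[4] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 138, 1995.

[5] R. Carmona and F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I–II*. Springer, 2018.

[6] R. Carmona and M. Laurière. Convergence analysis of machine learning algorithms for the numerical solution of mean field control and games II: the finite horizon case. *Annals of Applied Probability* 32, 2022.

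[7] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics* 22, 2022.

[8] G. Dayanıklı, M. Laurière and J. Zhang. Deep learning for population-dependent controls in mean field control problems with common noise. arXiv:2306.04788.

[9] F. Delarue and M. Martini. Fourier Galerkin approximation of mean field control problems. arXiv:2403.15642.

[10] P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory* 21, 1975.

[11] B. Geshkovski, P. Rigollet and D. Ruiz-Balet. Measure-to-measure interpolation using Transformers. arXiv:2411.04551.

[12] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akad. Nauk SSSR* 114, 1957.

[13] L. Lyu, X. Yu and H. Schaeffer. MVNN: a measure-valued neural network for learning McKean–Vlasov dynamics from particle data. arXiv:2604.00333.

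[14] G. Petrova and P. Wojtaszczyk. Lipschitz widths. *Constructive Approximation* 57, 2023.

[15] H. Pham and X. Warin. Mean-field neural networks: learning mappings on Wasserstein space. *Neural Networks* 168, 2023.

[16] H. Pham and X. Warin. Actor-critic learning algorithms for mean-field control with moment neural networks. *Methodology and Computing in Applied Probability* 27, 2025.

[17] C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *Journal of the London Mathematical Society* 33, 1958.

[18] G. C. Shephard. Combinatorial properties of associated zonotopes. *Canadian Journal of Mathematics* 26, 1974.

[19] H. M. Soner, J. Teichmann and Q. Yan. Learning algorithms for mean field optimal control. arXiv:2503.17869.

[20] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control* 6, 1968.

[21] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *Proceedings of the Conference on Learning Theory*, 2018.
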